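\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lev}{lev}

\title{A short convergence proof for a descent subgradient method\\ with Mifflin's line search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maleknia and Soleimani-damaneh proved that every accumulation point of their descent subgradient method is Clarke stationary, provided that the objective is locally Lipschitz and weakly upper semismooth and that the initial sublevel set is bounded. We give a short, self-contained proof of this theorem, including the finite termination of both inner loops. The central step needs neither a count of the descent steps nor a contraction estimate for the least norm subgradients. It rests on one observation: two different iterations cannot have both nearly equal function values and nearly equal subgradients. Termination then follows from the Bolzano--Weierstrass theorem.
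\end{abstract}

\noindent\textbf{AMS classification:} 65K05, 65K10, 90C26

\section{Introduction}

This note concerns the unconstrained problem
\begin{equation}\label{problem}
\min\ f(x)\quad\text{s.t.}\quad x\in\R^n,
\end{equation}
for a locally Lipschitz objective $f:\R^n\to\R$ which may be both nonsmooth and nonconvex. At each point, only the function value and one arbitrary Clarke subgradient are available. Maleknia and Soleimani-damaneh \cite{MS} designed a descent method for this setting and established its global convergence \cite[Theorem 5.1]{MS}. Our purpose is to prove their theorem more simply. We begin with the related methods and the arguments used to analyze them.

\subsection{Literature review}

The bundle methods of Lemar\'echal \cite{Lem} and Wolfe \cite{Wolfe} collect subgradients and search opposite to the shortest vector in their convex hull. A search either lowers the objective (a \emph{serious step}) or supplies another subgradient (a \emph{null step}). Goldstein \cite{Gold} introduced the $\varepsilon$-subdifferential which such a hull approximates in the Lipschitz case. Mifflin \cite{Mif} showed that a bracketing line search reaches one of the two outcomes for weakly upper semismooth functions; see also \cite{Kiw85}.

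More recent methods of this type include those of Mahdavi-Amiri and Yousefpour \cite{MY}, Gebken and Peitz \cite{GP}, and Kong and Lewis \cite{KL}, the last of which builds on Zhang et al.\ \cite{Zhang}. Termination of bisection under other semismoothness conditions is studied in \cite{Geb,KL}. The framework of \cite{MS} has lately been carried over to derivative-free problems \cite{KBA} and to polyhedral constraints \cite{MS26}.

The termination proofs in \cite{GP,KL,MS} follow a common plan. Serious steps are counted by adding up the decreases in $f$. Null steps are controlled by bounding the next least norm by a quadratic in an auxiliary variable, optimizing that variable, and analyzing the resulting recursion. There is also a classical compactness argument for null steps at a fixed point of a convex function, based on the distance between a new subgradient and the stored ones; see Hiriart-Urruty and Lemar\'echal \cite[Chapter IX]{HUL}. That argument is the closest precedent for ours.

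\subsection{The proposed proof}

We apply the compactness idea to the pairs
\[
(\text{current function value},\ \text{newest subgradient})\in\R^{n+1}
\]
over an entire run with fixed tolerances, serious steps included. An infinite run would contain two nearly equal pairs. Nearly equal function values leave no room for a serious step in between. The earlier subgradient is therefore still stored when the later one is found, and the null step test forbids the two to be close. This single argument replaces both the counting lemma and the contraction estimate of \cite[Lemma 4.1 and Theorem 4.2]{MS}. Successive least norms are never compared.

For the line search we follow Mifflin's reasoning, as \cite{MS} does, but apply it directly to the right endpoints of the brackets. The analysis of index sets in \cite[Lemma 3.2]{MS} is then unnecessary. In the passage to the limit we use only the upper semicontinuity of the Clarke subdifferential, in place of the joint semicontinuity of the Goldstein subdifferential in its center and radius. The algorithm and the hypotheses are those of \cite{MS}, and no result of that paper is invoked.

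\subsection{Outline}

Section \ref{S2} lists the background facts. Sections \ref{S3} and \ref{S4} show that the two inner loops are finite. The main theorem is proved in Section \ref{S5}, and Section \ref{S6} contains closing comments. Appendix \ref{App}, on which the main theorem does not depend, covers the optional reset strategy of \cite{MS}.

\section{Preliminaries}\label{S2}

We write $\|\cdot\|$ for the Euclidean norm, $\B(x,r)$ for the closed ball with center $x$ and radius $r$, and $\lev_\alpha(f):=\{x: f(x)\le\alpha\}$. The function $f:\R^n\to\R$ is always locally Lipschitz. Its Clarke subdifferential $\partial f(x)$ is the convex hull of all limits of gradients $\nabla f(y_i)$ taken at points of differentiability $y_i\to x$. A point $x$ is \emph{Clarke stationary} if $0\in\partial f(x)$. We need two textbook properties \cite[Propositions 2.1.2 and 2.1.5]{Clarke}.
\begin{itemize}
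\item[(P1)] Each $\partial f(x)$ is nonempty, convex and compact, and these sets are uniformly bounded as $x$ ranges over a bounded set.
\item[(P2)] For every $x$ and $r>0$, there is $\rho>0$ such that $\partial f(y)\subset\partial f(x)+\B(0,r)$ for all $y\in\B(x,\rho)$.
\end{itemize}
If $g$ is the least norm element of a compact convex set $C\subset\R^n$, then
\begin{equation}\label{proj}
\xi^Tg\ge\|g\|^2\quad\text{for all }\xi\in C,
\end{equation}
because $t\mapsto\|g+t(\xi-g)\|^2$ has a nonnegative derivative at $t=0$.

The Goldstein $\varepsilon$-subdifferential
\[
\partial_\varepsilon f(x):=\conv\bigcup_{y\in\B(x,\varepsilon)}\partial f(y)
\]
serves only as notation. (In \cite{MS} it is defined with an open ball and a closed convex hull. This has no effect on the algorithms or on the main theorem.)

\begin{definition}
Given a nonempty finite set $\G\subset\partial_\varepsilon f(x)$ and $\delta>0$, we call $x$ a \emph{$(\delta,\G)$-stationary point} if $\conv\G$ contains a vector of norm at most $\delta$.
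\end{definition}

\section{In search of a descent step or a new subgradient}\label{S3}

Fix a point $x$ and a vector $g\ne0$, and put
\[
d:=-g/\|g\|,\qquad \varphi(t):=f(x+td)-f(x)+\beta_1t\|g\|.
\]
Thus $\varphi(t)\le0$ expresses sufficient decrease with parameter $\beta_1$. In this notation, the line search of \cite{MS} reads as follows.

\begin{algo}[Two-point line search]\label{A1}
The inputs are $\varepsilon\in(0,1)$, $x$ and $g\neq0$. The parameters are $0<\beta_1<\beta_2<1$, $\zeta\in(0,\frac12)$, $\bar t\in(0,\varepsilon)$ and an integer $p\ge1$. Choose $t_0\in(\bar t,\varepsilon)$ and set $[a_0,b_0]:=[0,\varepsilon]$. For $i=0,1,2,\dots$:
\begin{enumerate}
\item Set $[a_{i+1},b_{i+1}]:=[t_i,b_i]$ if $\varphi(t_i)\le0$, and $[a_{i+1},b_{i+1}]:=[a_i,t_i]$ otherwise.
\item Let $\tau_i:=t_0^{\,i/p}$. If $\tau_i\ge\bar t$ and $\varphi(\tau_i)\le0$, return the point $x+\tau_id$.
\item Take any $s_i\in\partial f(x+t_id)$. If $s_i^Td\ge-\beta_2\|g\|$, return the subgradient $s_i$.
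\item Choose $t_{i+1}\in[a_{i+1}+\zeta(b_{i+1}-a_{i+1}),\ b_{i+1}-\zeta(b_{i+1}-a_{i+1})]$.
\end{enumerate}
\end{algo}

All $t_i$ lie in $(0,\varepsilon)$, so a returned subgradient belongs to $\partial_\varepsilon f(x)$. Termination depends on the following hypothesis, which is Assumption 1 of \cite{MS}.

\begin{assumption}[Weak upper semismoothness]\label{As}
Whenever $z,d\in\R^n$, $0<h_i\downarrow0$ and $u_i\in\partial f(z+h_id)$,
\[
\limsup_{i\to\infty}u_i^Td\ \ge\ \liminf_{i\to\infty}\frac{f(z+h_id)-f(z)}{h_i}.
\]
\end{assumption}

\begin{theorem}\label{T1}
Under Assumption \ref{As}, Algorithm \ref{A1} stops after finitely many iterations.
\end{theorem}

\begin{proof}
Suppose it never stops. Since $\tau_p=t_0>\bar t$, Step 2 shows that $\varphi(t_0)>0$, so $[a_1,b_1]=[0,t_0]$. As $\varphi(0)=0$, Step 1 maintains
\[
\varphi(a_i)\le0<\varphi(b_i)\quad\text{and}\quad b_i\in\{t_0,\dots,t_{i-1}\}\qquad(i\ge1).
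\]
By Step 4, $b_{i+1}-a_{i+1}\le(1-\zeta)(b_i-a_i)$ for $i\ge1$, so the nested brackets shrink to a point $t^*$. By continuity, $\varphi(t^*)\le0<\varphi(b_i)$. Hence $h_i:=b_i-t^*$ is positive and tends to $0$.

Let $z:=x+t^*d$, and let $u_i\in\partial f(z+h_id)$ be the subgradient which Step 3 rejected at the trial value $b_i$. This rejection and the inequality $\varphi(t^*)<\varphi(b_i)$ give
\[
u_i^Td<-\beta_2\|g\|<-\beta_1\|g\|<\frac{f(z+h_id)-f(z)}{h_i}\qquad(i\ge1).
\]
Along a subsequence on which $h_i$ strictly decreases, this contradicts Assumption \ref{As}.
\end{proof}

\section{Reaching a $(\delta,\G)$-stationary point}\label{S4}

The second loop of \cite{MS} repeats the line search with a fixed radius, a fixed tolerance and fixed line search parameters.

\begin{algo}[Approximate stationarity]\label{A2}
The inputs are $x_0\in\R^n$, $\varepsilon\in(0,1)$ and $\delta>0$. Take any $\xi_0\in\partial f(x_0)$ and set $\G_0:=\{\xi_0\}$. For $k=0,1,2,\dots$:
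\begin{enumerate}
\item Let $g_k$ be the least norm element of $\conv\G_k$. If $\|g_k\|\le\delta$, return $x_k$.
\item Run Algorithm \ref{A1} with inputs $\varepsilon,x_k,g_k$, that is, along $d_k:=-g_k/\|g_k\|$.
\item (Serious step.) If it returns a point, call that point $x_{k+1}$, take any $\xi_{k+1}\in\partial f(x_{k+1})$, and set $\G_{k+1}:=\{\xi_{k+1}\}$.
\item (Null step.) If it returns a subgradient, call that subgradient $\xi_{k+1}$, and set $x_{k+1}:=x_k$ and $\G_{k+1}:=\G_k\cup\{\xi_{k+1}\}$.
\end{enumerate}
\end{algo}

By construction, $\xi_k\in\G_k\subset\partial_\varepsilon f(x_k)$, so a returned point $x_k$ is $(\delta,\G_k)$-stationary. A null step leaves $f$ unchanged. A serious step lowers $f$ by at least $\beta_1\bar t\delta$, since it has length at least $\bar t$ and $\|g_k\|>\delta$.

\begin{theorem}\label{T2}
Let Assumption \ref{As} hold and let $\lev_{f(x_0)}(f)$ be bounded. Then Algorithm \ref{A2} stops after finitely many iterations.
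\end{theorem}

\begin{proof}
Each line search is finite by Theorem \ref{T1}. Suppose there are infinitely many iterations. All $x_k$ lie in the compact set $\lev_{f(x_0)}(f)$, so by (P1) the pairs $(f(x_k),\xi_k)$ form a bounded sequence in $\R^{n+1}$. The Bolzano--Weierstrass theorem provides indices $j<k+1$ with
\begin{equation}\label{close}
f(x_j)-f(x_{k+1})<\beta_1\bar t\delta
\qquad\text{and}\qquad
\|\xi_{k+1}-\xi_j\|<(1-\beta_2)\delta.
\end{equation}
By the first inequality, the steps $j,\dots,k$ are all null. Hence $\xi_j\in\G_k$, and \eqref{proj} gives $\xi_j^Td_k\le-\|g_k\|$. Since step $k$ is null, we also have $\xi_{k+1}^Td_k\ge-\beta_2\|g_k\|$. Therefore
\[
\|\xi_{k+1}-\xi_j\|\ \ge\ (\xi_{k+1}-\xi_j)^Td_k\ \ge\ (1-\beta_2)\|g_k\|\ >\ (1-\beta_2)\delta,
\]
contrary to the second inequality in \eqref{close}.
\end{proof}

\begin{remark}
The proof uses the fact that Algorithm \ref{A2} keeps all subgradients until the next serious step. An optional variant in \cite{MS} discards some of them, and is treated in Appendix \ref{App}.
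\end{remark}

\section{Reaching a Clarke stationary point}\label{S5}

The outer loop drives the radius and the tolerance to zero. We index its iterates by superscripts. The line search parameters, in particular $\bar t\in(0,\varepsilon_\nu)$, may change from one call of Algorithm \ref{A2} to the next.

\begin{algo}[Clarke stationarity]\label{A3}
The inputs are $x^0\in\R^n$, positive sequences $\delta_\nu\downarrow0$ and $\varepsilon_\nu\downarrow0$ (with $\varepsilon_\nu<1$, as Algorithm \ref{A2} requires), and $\eta\ge0$. For $\nu=0,1,2,\dots$:
\begin{enumerate}
\item Let $x^{\nu+1}$ be the output of Algorithm \ref{A2} with inputs $x^\nu,\varepsilon_\nu,\delta_\nu$.
\item Stop if $\delta_\nu\le\eta$ and $\varepsilon_\nu\le\eta$.
\end{enumerate}
\end{algo}

We can now prove the main theorem, which is \cite[Theorem 5.1]{MS}.

\begin{theorem}\label{T3}
Let Assumption \ref{As} hold and let $\lev_{f(x^0)}(f)$ be bounded. Then Algorithm \ref{A3} with $\eta=0$ generates an infinite bounded sequence $\{x^\nu\}$, and each of its accumulation points is Clarke stationary for $f$.
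\end{theorem}

\begin{proof}
Algorithm \ref{A2} never increases $f$. By induction and Theorem \ref{T2}, every call therefore terminates at a point of $\lev_{f(x^0)}(f)$. Its stopping test shows that $\partial_{\varepsilon_\nu}f(x^{\nu+1})$ contains a vector of norm at most $\delta_\nu$.

Let $x^*$ be an accumulation point, let $r>0$, and take $\rho$ from (P2) at $x^*$. Choose $\nu$ with $\|x^{\nu+1}-x^*\|+\varepsilon_\nu\le\rho$ and $\delta_\nu\le r$. Since $\partial f(x^*)+\B(0,r)$ is convex, (P2) gives
\[
\partial_{\varepsilon_\nu}f(x^{\nu+1})\subset\partial f(x^*)+\B(0,r).
\]
Thus $\partial f(x^*)$ contains a vector of norm at most $2r$. As $r$ is arbitrary and $\partial f(x^*)$ is closed, $0\in\partial f(x^*)$.
\end{proof}

\begin{remark}
The quadratic subproblems need not be solved exactly. Fix $\theta\in(\beta_2,1]$ and let $g_k$ be any element of $\conv\G_k$ such that $\xi^Tg_k\ge\theta\|g_k\|^2$ for all $\xi\in\G_k$. The proofs above remain valid with $\theta-\beta_2$ in place of $1-\beta_2$, since they do not require $\|g_k\|$ to decrease at null steps.
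\end{remark}

\section{Conclusion}\label{S6}

We have proved the convergence theorem of \cite{MS} under its original hypotheses, for all admissible choices of parameters, trial steps and subgradients. Semismoothness enters once, at the point to which the brackets of the line search shrink. Beyond that, the proof needs only the projection inequality \eqref{proj}, the Bolzano--Weierstrass theorem, and two basic properties of the Clarke subdifferential.

\begin{thebibliography}{99}

\bibitem{MS} Maleknia M, Soleimani-damaneh M. A descent subgradient method using Mifflin's line search for nonsmooth nonconvex optimization. arXiv:2304.04028; 2023.

\bibitem{Lem} Lemar\'echal C. An extension of Davidon methods to non differentiable problems. Math Program Stud. 1975;3:95--109.

\bibitem{Wolfe} Wolfe P. A method of conjugate subgradients for minimizing nondifferentiable functions. Math Program Stud. 1975;3:145--173.

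\bibitem{Gold} Goldstein AA. Optimization of Lipschitz continuous functions. Math Program. 1977;13:14--22.

\bibitem{Mif} Mifflin R. An algorithm for constrained optimization with semismooth functions. Math Oper Res. 1977;2:191--207.

\bibitem{Kiw85} Kiwiel KC. Methods of descent for nondifferentiable optimization. Lecture Notes in Mathematics 1133. Berlin: Springer; 1985.

\bibitem{MY} Mahdavi-Amiri N, Yousefpour R. An effective nonsmooth optimization algorithm for locally Lipschitz functions. J Optim Theory Appl. 2012;155:180--195.

\bibitem{GP} Gebken B, Peitz S. An efficient descent method for locally Lipschitz multiobjective optimization problems. arXiv:2004.11578; 2020.

\bibitem{KL} Kong S, Lewis AS. The cost of nonconvexity in deterministic nonsmooth optimization. arXiv:2210.00652; 2022.

\bibitem{Zhang} Zhang J, Lin H, Jegelka S, Sra S, Jadbabaie A. Complexity of finding stationary points of nonconvex nonsmooth functions. In: Proceedings of the 37th International Conference on Machine Learning; 2020.

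\bibitem{Geb} Gebken B. A note on the convergence of deterministic gradient sampling in nonsmooth optimization. arXiv:2312.12032; 2023.

\bibitem{KBA} Kimiaei M, Babaie-Kafaki S, Aminifard Z. An approximate conjugate subgradient algorithm with matrix parameter for derivative-free nonsmooth optimization problems. arXiv:2606.29084; 2026.

\bibitem{MS26} Maleknia M, Soleimani-damaneh M. A projected descent method for minimization of weakly semismooth functions over polyhedral sets. arXiv:2609.36282; 2026.

\bibitem{HUL} Hiriart-Urruty JB, Lemar\'echal C. Convex analysis and minimization algorithms II. Berlin: Springer; 1993.

\bibitem{Clarke} Clarke FH. Optimization and nonsmooth analysis. Philadelphia: SIAM; 1990.

\bibitem{LL} Li Y, Long PM. The relaxed online maximum margin algorithm. Mach Learn. 2002;46:361--387.

\end{thebibliography}

\appendix
\section{Discarding subgradients}\label{App}

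The reset strategy of \cite[Appendix A]{MS} drops some stored subgradients at a null step and stores $g_k$ instead. More generally, let Step 4 of Algorithm \ref{A2} choose any finite set $\G_{k+1}$ such that
\begin{equation}\label{reset}
\{g_k,\xi_{k+1}\}\subset\conv\G_{k+1}\subset\conv(\G_k\cup\{\xi_{k+1}\}).
\end{equation}
This covers both the reset strategy and the original update, and it preserves $\conv\G_k\subset\partial_\varepsilon f(x_k)$. Termination is seen most easily through the inverted vectors $g_k/\|g_k\|^2$. The computation below is adapted from the mistake bound of Li and Long \cite{LL} for maximum margin classifiers. For $\bar t$ proportional to $\varepsilon$, the resulting bound has the order $\varepsilon^{-1}\delta^{-3}$ known from \cite{KL,Zhang}.

\begin{theorem}
Assume the hypotheses of Theorem \ref{T2}, and let $L>0$ bound the norms of all subgradients at points within distance $\varepsilon$ of $\lev_{f(x_0)}(f)$. With any update satisfying \eqref{reset}, Algorithm \ref{A2} stops after at most
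\[
\left(1+\frac{f(x_0)-\min f}{\beta_1\bar t\delta}\right)\frac{L^2}{(1-\beta_2)^2\delta^2}
\]
line searches. Theorem \ref{T3} remains true for such updates.
\end{theorem}

\begin{proof}
Put $c:=(1-\beta_2)/L$. At each iteration which performs a line search, set $w_k:=g_k/\|g_k\|^2$. Since $\delta<\|g_k\|\le L$, we have $c\le\|w_k\|<1/\delta$.

Suppose step $k$ is null and iteration $k+1$ also performs a line search. By \eqref{proj} and \eqref{reset}, $g_k^Tw_{k+1}\ge1$ and $\xi_{k+1}^Tw_{k+1}\ge1$. On the other hand, $g_k^Tw_k=1$, and the null step test reads $\xi_{k+1}^Tw_k\le\beta_2$. Subtracting gives
\[
w_k^T(w_{k+1}-w_k)\ge0,\qquad L\|w_{k+1}-w_k\|\ge\xi_{k+1}^T(w_{k+1}-w_k)\ge1-\beta_2,
\]
and hence $\|w_{k+1}\|^2\ge\|w_k\|^2+c^2$.

If $m$ consecutive line searches start from the same point, it follows that $mc^2<1/\delta^2$. The point changes at most $(f(x_0)-\min f)/(\beta_1\bar t\delta)$ times, which proves the bound. The proof of Theorem \ref{T3} now applies without change.
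\end{proof}

\end{document}
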